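# Federated Learning by Gradual Release for Full Rational Participation: A Sharp Threshold for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning with rational clients, each of which contributes only when the broadcast model beats every model it has received before. At the minimizer of the average loss the clients' gradients oppose one another, so keeping every client appears to rule out converging there. We determine when a server without payments can do both.

Let the $N$ client losses on $\mathbb R^d$ be $\mu$-strongly convex and $L$-smooth with $M$-Lipschitz Hessians. Let their gradients at the optimum have norm at most $\zeta$, and let training start at least $4\zeta/\mu$ from the optimum. Suppose that $d\ge N$, that $LM\zeta/\mu^3$ is below an absolute constant, and that gradients are exact and truthfully reported. Then our method, *FedRelease*, strictly lowers every client's loss in every round and converges to the exact optimum, at the accelerated rate after a burn-in.

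Both conditions are necessary in the worst case (for $N\ge3$ equally weighted clients, $L\ge3\mu$, $M>0$ and a prescribed start). If $d<N$, or if $LM\zeta/\mu^3$ exceeds a larger absolute constant, no server using local information from accepting clients can bring its unanimously accepted models to the optimum. For uniformly analytic losses, such as regularized logistic regression with bounded features, we remove the restriction on $\zeta$ at the cost of a finite burn-in that we do not bound. Below the threshold, we also determine how the number of stochastic gradients depends on the accuracy, up to logarithms.

## 1 Introduction

In Federated Learning (FL), a server trains one model from updates computed by clients who keep their data [2]. Convergence theory usually takes those updates for granted. In cross-silo deployments the clients are institutions, and each judges the shared model by its own loss. A client that gains nothing from a round has a reason to sit it out.

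Yashwanth et al. [1] pose this as a design problem in which the model is the server's only means of reward. Their method, FedUCA, randomizes aggregation weights and treats the Jensen gap of concave utilities as a surplus. It retains 51–54% of clients on their vision benchmarks. Its guarantee on the minimum number $S$ of participants per round is $S\ge1$, and its convergence bound has terms that do not vanish. They leave open how large $S$ can be in terms of the system parameters.

We ask for the best possible outcome: $S=N$ and no error floor. There is an apparent obstruction. At the optimum $\theta^*$ the client gradients average to zero, so to first order one client's gain is another's loss. Moreover, a client that once receives a model it prefers to $\theta^*$ rejects every later model close enough to $\theta^*$. The server must approach an unknown point without ever overshooting it for any client.

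Curvature provides a way through. When $d\ge N$, some direction is orthogonal to all client gradients at $\theta^*$. An offset of length $s$ in that direction costs every client an amount of order $s^2$, so shrinking the offset rewards all of them at once. The difficulty is that the server must then locate $\theta^*$ to within order $s^2$ from gradients taken at distance $s$. A Lipschitz Hessian gives exactly this order of accuracy. The two effects compete at every scale, which produces a threshold.

Our contributions concern smooth, strongly convex losses with Lipschitz Hessians, truthful clients, and a start at least $4\zeta/\mu$ from $\theta^*$.

- **Full participation with exact convergence.** With exact gradients, $d\ge N$ and $LM\zeta/\mu^3\le10^{-5}$, FedRelease has $S=N$ and converges to $\theta^*$, at the accelerated rate after a burn-in (Theorem 1). This covers strongly convex least squares at any heterogeneity.
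- **Matching impossibility.** For equal weights, $N\ge3$, $L\ge3\mu$, $M>0$ and a prescribed start, the dimension condition is exact and the heterogeneity condition is tight up to an absolute constant (Theorem 2).
- **Analytic losses.** Under uniform analyticity, with exact gradients and $d\ge N$, any heterogeneity can be handled after a finite burn-in (Theorem 3).
- **Stochastic gradients.** Below the threshold, with equal weights, a run that keeps all clients and converges needs order $1/(N\varepsilon^2)$ samples per client before it can broadcast an $\varepsilon$-optimal model. FedRelease attains this up to logarithms and powers of $L/\mu$ (Theorem 4).

## 2 Related Work

FedAvg [2] and drift-correcting methods such as SCAFFOLD [3] assume that clients answer when asked. Among incentive-aware methods, Cho et al. [4] change the objective to count satisfied clients. Karimireddy et al. [5] reward data contributions by controlling model accuracy, and Maleki et al. [6] couple training with a game over dataset sizes.

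Apart from [1], the closest work on retention is that of Han et al. [7]. Their clients leave once satisfied. Their server prevents this by moving orthogonally to the gradients of nearly satisfied clients, and we borrow that use of orthogonality. They assume that all clients share a minimizer, whereas our clients disagree at the optimum.

Multi-objective optimization offers each of our two goals separately. Multiple-gradient descent (MGDA) [8] lowers all losses together but approaches an unspecified Pareto-stationary point. Hu et al. [9] propose it as a participation incentive and interpolate between it and FedAvg. CAGrad [10] can converge for the average loss, but then does not guarantee that every loss falls. FedPCD [11] constrains per-client progress; under the conditions of its infinite-horizon guarantee, all client gradients tend to zero. In economics, planning procedures for public goods raise all utilities monotonically and can reach any individually rational Pareto optimum, but they use transfers [12, 13].

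**Table 1: Participation and convergence guarantees. Assumptions differ between rows.**

| Method | Transfers | Participation | Limit |
|---|---|---|---|
| Planning procedures [12, 13] | Yes | All agents improve | Chosen Pareto optimum |
| MGDA [8, 9] | No | All clients improve | Some Pareto-stationary point |
| Han et al. [7] | No | No early exit | Low loss, given a shared minimizer |
| FedUCA [1] | No | $S\ge1$ | Stationarity up to an error floor |
| FedRelease | No | $S=N$ | Minimizer of the chosen average |

We know of no earlier payment-free method that achieves both goals when clients disagree at the optimum. Our construction also uses heavy-ball momentum [14], finite-difference Hessian–vector products [15], and queries at running averages of hidden iterates [16]. The idea of using curvature as a participation surplus comes from [1].

## 3 Method

The objective is $f=\sum_{k=1}^N\beta_kf_k$ for a probability vector $\beta$, and $\theta^*$ is its minimizer. FedRelease keeps its best estimate of $\theta^*$ private and moves the broadcast slowly toward it.

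### 3.1 Rational Participation

Round $0$ is a seeding round, as in [1]: every client receives $\theta^0$ and reports its gradient. In round $t\ge1$ the server broadcasts one model $\theta^t$. Client $k$ accepts it if and only if

$$f_k(\theta^t)<\min_{t'<t}f_k(\theta^{t'}).\tag{1}$$

An accepting client reports its gradient at $\theta^t$, and a refusing client reports nothing. A round is *unanimous* if all clients accept. The test uses the realized loss of the realized model.

The server knows $\beta$ and the constants in the following assumptions.

- **A1.** Each $f_k:\mathbb R^d\to\mathbb R$ satisfies $\mu I\preceq\nabla^2f_k\preceq LI$ with $\mu>0$, and $\nabla^2f_k$ is $M$-Lipschitz in operator norm.
- **A2.** $\|\nabla f_k(\theta^*)\|\le\zeta$ for all $k$, where $\zeta>0$.
- **A3.** $4\zeta/\mu\le\|\theta^0-\theta^*\|\le R\zeta/\mu$, where $R\ge6$.

A3 ensures that every client prefers $\theta^*$ to $\theta^0$, without which our goal is impossible. A server that knows a bound on $\|\theta^*\|$ and chooses its own start can always meet it. Define

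$$\kappa=\frac L\mu,\qquad h=\frac{M\zeta}{\mu^2},\qquad \Lambda=\kappa h=\frac{LM\zeta}{\mu^3}.$$

Sections 3.2–3.4 and all proofs measure length in units of $\zeta/\mu$ and loss in units of $\zeta^2/\mu$. In these units $\mu=\zeta=1$, $L=\kappa$ and $M=h$.

### 3.2 Estimation of Gradients at a Withheld Model

Let $G_k(y)$ be client $k$'s report at the current broadcast $y$. To learn the gradient at a withheld model $z$, the server broadcasts $y^+=y+\lambda(z-y)$ for a small $\lambda\in(0,1)$ and extrapolates:

$$\hat g_k(z)=G_k(y)+\frac{G_k(y^+)-G_k(y)}{\lambda},\qquad \hat g=\sum_k\beta_k\hat g_k.\tag{2}$$

Put $\psi(\alpha)=\nabla f_k(y+\alpha(z-y))$. With exact reports,

$$\|\nabla f_k(z)-\hat g_k(z)\|=\Big\|\int_0^1\big(\psi'(\alpha)-\psi'(\lambda\alpha)\big)\,d\alpha\Big\|\le\frac h2\|z-y\|^2.\tag{3}$$

If every client prefers $z$ to $y$, then by convexity every client prefers $y^+$ to $y$. The same step therefore obtains the information and rewards the clients for it.

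### 3.3 Surplus from Curvature

For $0<s\le\kappa^{-1/2}$, call a point $x$ and a unit vector $u$ *valid at scale $s$* if

$$\|x-\theta^*\|\le\frac{s^2}{400},\qquad |\langle\nabla f_k(x),u\rangle|\le\frac s{100}\quad\text{for all }k.\tag{4}$$

Every client then finds $x+su$ worse than $\theta^*$ by at least $s^2/12$ (Lemma 2). This is the surplus that the server releases. For a quadratic loss and exact orthogonality, $f_k(x+su)-f_k(x)$ is the Jensen gap of the fair lottery over $x\pm su$. Orthogonality makes each outcome deliver that gap, so no lottery is needed.

### 3.4 Client–Server Algorithm and Communication Protocol

Clients only apply test (1) and report gradients. Set

$$q=1-\kappa^{-1/2},\qquad K=1+\lceil2\sqrt\kappa\ln(100\kappa)\rceil,\qquad\lambda=\frac1{4K}.$$

**Algorithm 1: FedRelease**

*Stage I.* Alternate MGDA steps with short probes until a pair $(x,u)$ valid at scale $s=\kappa^{-1/2}$ is found. Appendix A.3 specifies this stage.

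*Stage II.* Repeat the following epoch.

1. Broadcast $y_0=x+su$ and set $z_{-1}=z_0=x$.
2. For $i=0,\dots,K-1$, broadcast $y_{i+1}=y_i+\lambda(z_i-y_i)$, form $\hat g_k(z_i)$ by (2), and privately update
$$z_{i+1}=z_i-\tfrac1\kappa\,\hat g(z_i)+q^2(z_i-z_{i-1}).\tag{5}$$
3. Set $x\leftarrow z_{K-1}$ and $s\leftarrow s/(5\sqrt\kappa)$. Choose a unit vector $u$ orthogonal to $\hat g_k(x)-\hat g(x)$ for all $k$.

The $N$ vectors in step 3 have $\beta$-weighted sum zero. They span at most $N-1$ dimensions, so $u$ exists when $d\ge N$.

### 3.5 Analysis

Theorems 1 and 2 locate the threshold. Theorem 3 treats analytic losses and Theorem 4 treats gradient noise. Complete proofs are in Appendix A.

**Theorem 1 (Full participation and exact convergence).** *Assume A1–A3, exact gradients, $d\ge N$ and $\Lambda\le10^{-5}$. Every round of FedRelease is unanimous. There is $T_0=O(\kappa^{3/2}\log^2(\kappa R))$ such that, for all $t\ge T_0$ and all $k$,*

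$$f(\theta^t)-f(\theta^*)\le\frac{\zeta^2}\mu\exp\Big(-\frac{t-T_0}{4\sqrt\kappa}\Big),\qquad f_k(\theta^t)-f_k(\theta^{t+1})\ge\frac{f(\theta^t)-f(\theta^*)}{56\,\kappa K}.$$

*Proof sketch.* Within an epoch, all clients prefer every withheld iterate to every broadcast. By (3), the epoch locates $\theta^*$ up to a bias of order $hs^2$. The next epoch needs accuracy of order $s^2/\kappa$, so the induction closes when $\kappa h$ is small. See Appendix A.4.

*Discussion.* The term $\sqrt\kappa\log(1/\varepsilon)$ in the round complexity matches the high-dimensional first-order lower bound for compliant clients [17].

The check in [1] compares the broadcast with a locally trained model. Theorem 1 also holds for that check when local training is one gradient step whose size the server sets (Appendix A.4).

**Theorem 2 (Both conditions are necessary).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge3$, $\beta_k=1/N$, $\kappa\ge3$ and $M>0$. Consider any server, possibly randomized, that is given $\theta^0$ and receives from each accepting client the value and all derivatives of its loss at the broadcast. In each case below, some instance satisfying A1–A3 forces the stated bound, with probability at least $9/10$, in all unanimous rounds simultaneously.*

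*(a) If $\Lambda\ge C$, then $\|\theta^t-\theta^*\|\ge c\min\{1,h\}\,\zeta/\mu$.*

*(b) If $d<N$, then $\|\theta^t-\theta^*\|\ge c\,d^{-3}\min\{1,h\}\,\zeta/\mu$.*

*Proof sketch.* A perturbation supported in a small ball shifts $\theta^*$ at random. The first broadcast that can detect the shift is independent of it. That broadcast is then likely to be better than $\theta^*$ for some client, who rejects all models near $\theta^*$ afterwards. See Appendix A.5.

*Discussion.* The server in Theorem 2 may use unlimited rounds and suffer any number of refusals. Together, the two theorems show that the critical heterogeneity for $d\ge N$ is $\zeta=\Theta(\mu^3/(LM))$. The obstruction in (a) is a lack of information, and it disappears when the losses cannot hide a localized perturbation.

**Theorem 3 (Analytic losses).** *Assume A1–A3, exact gradients and $d\ge N$, with no restriction on $\Lambda$. Suppose that $\|D^mf_k(\theta)\|\le m!\,B^m$ for all $m\ge3$, $k$ and $\theta$, where $B$ is known. There is a server under which every round is unanimous and*

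$$f(\theta^t)-f(\theta^*)\le\frac{\zeta^2}\mu\exp\Big(-\frac{t-T_0}{8\sqrt\kappa}\Big)\qquad(t\ge T_0)$$

*for a finite, instance-dependent $T_0$.*

*Proof sketch.* Quadratic extrapolation lowers the error in (3) to order $s^3$, so Stage II works at all small scales. Analytic continuation from finitely many probes supplies a valid pair at such a scale. See Appendix A.6.

By Cauchy's estimates, $\ell_2$-regularized logistic regression with bounded features satisfies the derivative bound.

For the last result, the server requests a common batch size of at least one in each round. Sample gradients are independent and unbiased, with variance at most $\sigma^2$, where $\sigma>0$. Test (1) remains exact. Let $\theta[n]$ be the last broadcast computed from at most $n$ samples per client.

**Theorem 4 (Stochastic gradients).** *Assume A1–A3, $d\ge N\ge2$, $\beta_k=1/N$ and $\Lambda\le10^{-5}$. Call a run successful if every round is unanimous and $\theta^t\to\theta^*$.*

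*(a) Let $\delta\in(0,1)$. With suitable batch sizes, the following holds with probability at least $1-\delta$. FedRelease is successful and, for all sufficiently small $\varepsilon$, it has $f(\theta[n])-f(\theta^*)\le\varepsilon$ whenever*

$$n\ge\frac{\mathrm{poly}(\kappa)}\delta\cdot\frac{\sigma^2\zeta^2}{\mu^2N\varepsilon^2}\log^2\frac{\zeta^2}{\mu\varepsilon}.$$

*If the server then ends training by broadcasting its withheld model $x$, all clients accept it and $f(x)-f(\theta^*)\le\mu\varepsilon^2/\zeta^2$.*

*(b) Let $\varepsilon\le\zeta^2/(3\mu)$. Suppose that on every such instance, with probability at least $3/4$, a server is successful and has $f(\theta[n])-f(\theta^*)\le\varepsilon$. Then $n\ge\sigma^2\zeta^2/(9\mu^2N\varepsilon^2)$.*

*Proof sketch.* The proof of Theorem 1 tolerates small errors in the reports, which gives (a). For (b), take two opposed clients. An $\varepsilon$-optimal broadcast that overshoots for neither determines one coordinate of $\theta^*$ to within $\varepsilon/\zeta$. See Appendix A.7.

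*Discussion.* The $\varepsilon^{-2}$ cost applies to models shown while training continues. By the last claim in (a), a final model of error $\varepsilon'$ costs $\sigma^2/(\mu N\varepsilon')$ samples per client, up to logarithms and powers of $\kappa$, for fixed $\delta$. This is the usual statistical rate with linear speedup in $N$.

## 4 Limitations and Future Work

The results are theoretical and need strong convexity, whereas the bound in [1] allows nonconvex losses. Our server may also leave the convex hull of the client models.

Clients are truthful and myopic. They evaluate their losses exactly and do not train independently of the protocol. They accept any strict gain, and the gains in Stage I are small. No fixed positive gain could be sustained forever, since the losses are bounded below.

The constants in Theorems 1 and 2 are far apart, and we prove the factor $\kappa$ in $\Lambda$ necessary only for a prescribed start. The first stage of Theorem 3 has neither a bound on its length nor an efficient implementation. Quantifying that stage and handling strategic reports remain open.

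## 5 Conclusion

For strongly convex losses, a server without money can improve the model for every client in every round and still reach the minimizer of a prescribed average. Under our assumptions, this is possible in the worst case when the model has at least as many parameters as there are clients and heterogeneity is at most of order $\mu^3/(LM)$. Neither condition can be dropped.

## References

1. M. Yashwanth, A. Singh, A. Nayak, S. Bulusu, A. Chakraborty. Federated learning by utility-constrained stochastic aggregation for improving rational participation. arXiv:2605.18020, 2026.
2. H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
4. Y. J. Cho, D. Jhunjhunwala, T. Li, V. Smith, G. Joshi. To federate or not to federate: Incentivizing client participation in federated learning. arXiv:2205.14840, 2022.
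5. S. P. Karimireddy, W. Guo, M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.
6. F. Maleki, K. Raghavan, F. Yousefian. Incentive-aware federated averaging with performance guarantees under strategic participation. arXiv:2603.20873, 2026.
7. M. Han, K. K. Patel, H. Shao, L. Wang. On the effect of defections in federated learning and how to prevent them. arXiv:2311.16459, 2023.
8. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 2000.
9. Z. Hu, K. Shaloudegi, G. Zhang, Y. Yu. Federated learning meets multi-objective optimization. arXiv:2006.11489, 2020.
10. B. Liu, X. Liu, X. Jin, P. Stone, Q. Liu. Conflict-averse gradient descent for multi-task learning. NeurIPS, 2021.
11. Y. Irshaid, D. Varam, M. I. AlHajri. FedPCD: Priority-constrained federated aggregation. arXiv:2610.13508, 2026.
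12. J. H. Drèze, D. de la Vallée Poussin. A tâtonnement process for public goods. *Rev. Econ. Stud.* 38, 1971.
13. P. Champsaur. Neutrality of planning procedures in an economy with public goods. *Rev. Econ. Stud.* 43, 1976.
14. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
15. D. A. Knoll, D. E. Keyes. Jacobian-free Newton–Krylov methods: A survey of approaches and applications. *J. Comput. Phys.* 193, 2004.
16. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
17. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## A Technical Appendices

### A.1 Notation

Throughout, $\mu=\zeta=1$, $L=\kappa$ and $M=h$. Write $E_k(y)=f_k(y)-f_k(\theta^*)$ and $\rho(y)=\|y-\theta^*\|$. A1 and A2 give

$$E_k(y)\ge\tfrac12\rho(y)^2-\rho(y),\qquad\|\nabla f_k(y)\|\le1+\kappa\rho(y),\tag{6}$$

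$$\|\nabla f_k(y+\Delta)-\nabla f_k(y)-\nabla^2f_k(y)\Delta\|\le\tfrac h2\|\Delta\|^2.\tag{7}$$

The average $f$ also satisfies A1 and (7). To cover Theorem 4, Lemmas 3 and 4 allow errors in the reports.

### A.2 Convergence Analysis of Stage II

**Lemma 1 (Heavy ball with errors).** *Let $H$ be symmetric with $I\preceq H\preceq\kappa I$. Let $e_{-1}=e_0$ and*

$$e_{i+1}=e_i-\tfrac1\kappa(He_i+\xi_i)+q^2(e_i-e_{i-1}).$$

*Then $\|e_i\|\le2\exp(-i/(2\sqrt\kappa))\|e_0\|+\max_{j<i}\|\xi_j\|$.*

*Proof.* If $\kappa=1$, then $e_{i+1}=-\xi_i$. Otherwise, fix an eigenvalue $\gamma$ of $H$. Since $1/\kappa=(1-q)^2$, the number $1+q^2-\gamma/\kappa$ lies in $[q^2,2q]$. Write it as $2q\cos\varphi$ with $\varphi\in[0,\pi/2]$. Let $U_i=\sin((i+1)\varphi)/\sin\varphi$, extended by continuity to $\varphi=0$. On this eigenspace the recursion has the solution

$$e_i=q^i(U_i-qU_{i-1})e_0-\frac1\kappa\sum_{j<i}q^{i-1-j}U_{i-1-j}\,\xi_j.$$

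We have $|U_i|\le i+1$ and $|U_i-U_{i-1}|=|\cos((i+\frac12)\varphi)|/\cos(\varphi/2)\le\sqrt2$. With $\alpha=i/\sqrt\kappa$, the coefficient of $e_0$ therefore has absolute value at most $(2+\alpha)\exp(-\alpha)\le2\exp(-\alpha/2)$. These bounds do not depend on $\gamma$, so they hold in operator norm. Finally, $\kappa^{-1}\sum_{m\ge0}(m+1)q^m=1$. ∎

**Lemma 2 (Surplus).** *Let $(x,u)$ be valid at scale $s$. Put $r=s^2/400$, and let $\mathcal B$ be the closed ball of radius $3r$ about $\theta^*$. For all $z\in\mathcal B$, $\alpha\in[\frac12,1]$ and $k$,*

$$|E_k(z)|\le\frac{s^2}{100},\qquad\frac{s^2}{12}\le E_k(z+\alpha su)\le\kappa s^2.$$

*Proof.* On $\mathcal B$ we have $\|\nabla f_k\|\le1+3\kappa r\le1.01$, which gives the first bound.

Let $y=z+\alpha su$. Since $\|z-x\|\le4r\le s/100$, we have $0.49s\le\|y-x\|\le1.01s$. By (4),

$$|E_k(x)+\langle\nabla f_k(x),y-x\rangle|\le1.01r+4.04r+s^2/100\le0.023s^2.$$

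The remainder $f_k(y)-f_k(x)-\langle\nabla f_k(x),y-x\rangle$ lies between $\frac12(0.49s)^2$ and $\frac\kappa2(1.01s)^2$. Hence $0.097s^2\le E_k(y)\le(0.023+0.511\kappa)s^2$. ∎

**Lemma 3 (One epoch).** *Assume $d\ge N$ and $\Lambda\le10^{-5}$. Let $(x,u)$ be valid at scale $s$, and suppose that all clients accept $y_0=x+su$. Put $s'=s/(5\sqrt\kappa)$ and $r'=s'^2/400=s^2/(10^4\kappa)$. Suppose that at $y_0,\dots,y_K$ each report has error at most $s'/(1600K)$, and the $\beta$-average of the reports has error at most $r'/(48K)$.*

*Then the new pair $(x',u')$ is valid at scale $s'$, and $E_k(y_i)\le\kappa s^2$ for all $i$ and $k$. Each of the broadcasts $y_1,\dots,y_K,\ x'+s'u'$ lowers every loss by at least $s^2/(56K)$.*

*Proof.* We show by induction that every $z_i$ lies in $\mathcal B$. This holds for $z_0=x$. Suppose that $z_0,\dots,z_i\in\mathcal B$, where $i<K$.

*Acceptance.* For $j\le i+1$, the point $y_j$ is a convex combination of $z_0,\dots,z_i$ plus $(1-\lambda)^jsu$. Since $(1-\lambda)^j\ge\frac12$, Lemma 2 gives $s^2/12\le E_k(y_j)\le\kappa s^2$. By convexity,

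$$f_k(y_i)-f_k(y_{i+1})\ge\lambda\big(E_k(y_i)-E_k(z_i)\big)\ge\lambda s^2\Big(\frac1{12}-\frac1{100}\Big)\ge\frac{s^2}{56K}.$$

All clients therefore report at $y_{i+1}$.

*Accuracy.* Let $H=\nabla^2f(\theta^*)$. We have $\|z_i-y_i\|\le s+6r\le1.02s$ and $hs^2\le r'/10$. The extrapolation error (3) and the error (7) of linearizing $\nabla f$ at $\theta^*$ are thus at most, respectively,

$$\tfrac h2(1.02s)^2\le r'/6,\qquad\tfrac h2(3r)^2\le r'/6.\tag{8}$$

Formula (2) magnifies report errors by at most $2/\lambda=8K$. They contribute at most $r'/6$ to $\hat g$ and at most $s'/200$ to each $\hat g_k$. Hence $\|\hat g(z_i)-H(z_i-\theta^*)\|\le r'/2$, and the same holds at earlier indices. Lemma 1 gives

$$\rho(z_{i+1})\le2r\exp\Big(-\frac{i+1}{2\sqrt\kappa}\Big)+\frac{r'}2\le3r,$$

which completes the induction.

*The new pair.* By the choice of $K$, the point $x'=z_{K-1}$ has $\rho(x')\le2r/(100\kappa)+r'/2=r'$. Since $u'$ is orthogonal to $\hat g_k(x')-\hat g(x')$,

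$$|\langle\nabla f_k(x'),u'\rangle|\le\|\nabla f_k(x')-\hat g_k(x')\|+\|\hat g(x')\|\le\Big(\frac{r'}6+\frac{s'}{200}\Big)+\Big(\kappa r'+\frac{r'}3\Big).$$

This is at most $s'/100$, because $s'\le1/(5\kappa)$ implies $\kappa r'\le s'/2000$. So the pair is valid. Lemma 2 at scale $s'$ gives $E_k(x'+s'u')\le s^2/25$, while $E_k(y_K)\ge s^2/12$. The last broadcast therefore gains at least $s^2/24$. ∎

### A.3 Stage I and Its Analysis

Set

$$\Gamma=2\kappa R,\quad\varepsilon_0=\frac{10^{-4}}{\kappa^2},\quad J=1+\Big\lceil2\sqrt\kappa\ln\frac{4\Gamma}{\varepsilon_0}\Big\rceil,\quad\tau=\frac{\varepsilon_0}{400\Gamma^2J},\quad\omega=4J\tau.$$

By (6), $\Gamma$ bounds all client gradients within distance $R+1$ of $\theta^*$.

Stage I moves through a sequence of broadcasts called *anchors*, the first being $\theta^0$. At an anchor $y$, let $w$ be the point of least norm in the convex hull of the reports $G_k(y)$, and put $v=-w/\|w\|$. The server then proceeds as follows.

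1. **Probe.** To evaluate a displacement $\Delta\ne0$, put $p=\Delta/(2\Gamma\|\Delta\|)$. Move the current broadcast by $\tau(v+p)$, and in the next round by $\tau v$. Let $D_k$ and $D_k'$ be the two resulting changes in client $k$'s report. Set
$$\tilde g_k(\Delta)=G_k(y)+2\Gamma\|\Delta\|(D_k-D_k')/\tau.$$
Also set $\tilde g_k(0)=G_k(y)$ and $\tilde g=\sum_k\beta_k\tilde g_k$.
2. **Solve.** Run recursion (5) with $\tilde g$ from $\Delta_{-1}=\Delta_0=0$, evaluating $\Delta_0,\dots,\Delta_{J-1}$ by probes. Put $\Delta=\Delta_{J-1}$.
3. **Test.** If $\|\Delta\|\le10$, return $x=y+\Delta$ and a unit vector $u$ orthogonal to all $\tilde g_k(\Delta)-\tilde g(\Delta)$. Otherwise broadcast the next anchor $y^+=y-w/(2\kappa)$.

**Lemma 4.** *Assume A1–A3, $d\ge N$, $\Lambda\le10^{-5}$, and report errors at most $\tau^2$. Stage I ends within $O(\kappa^{3/2}\log^2(\kappa R))$ rounds and returns a pair valid at scale $s=\kappa^{-1/2}$. Every broadcast after $\theta^0$, up to and including $x+su$, lowers every loss by at least $\tau/2$.*

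*Proof.* We maintain $4\le\rho(y)\le R$ at anchors. This holds at $\theta^0$ by A3. Fix an anchor $y$ and write $\rho=\rho(y)$.

*Probes are accepted.* Strong convexity gives $\langle\nabla f_k(y),y-\theta^*\rangle\ge\rho^2-\rho$ for every $k$. Hence $\|w\|\ge\rho-1-\tau^2\ge2.5$. Minimality of $w$ gives $\langle G_k(y),w\rangle\ge\|w\|^2$, so $\langle\nabla f_k(y),v\rangle\le-2$. Since $\kappa\omega\le1$,

$$\langle\nabla f_k(y'),v+p\rangle\le-\tfrac12\qquad\text{whenever }\|y'-y\|\le\omega,\ \ \|p\|\le\tfrac1{2\Gamma}.\tag{9}$$

There are at most $2J$ probe steps, each of length at most $2\tau$. They stay within $\omega$ of $y$, so each gains at least $\tau/2$.

*Probes are accurate.* Let $H_k=\nabla^2f_k(y)$. Over one step, the change in client $k$'s report differs from $H_k$ times the step by at most $2h\omega\tau+2\tau^2\le10J\tau^2$. For $\|\Delta\|\le4\Gamma$ it follows that

$$\|\tilde g_k(\Delta)-\nabla f_k(y)-H_k\Delta\|\le\tau^2+40\Gamma J\tau\|\Delta\|\le\varepsilon_0/2.$$

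Let $\Delta^*=-\nabla^2f(y)^{-1}\nabla f(y)$ be the Newton step, so that $\|\Delta^*\|\le\Gamma$. Induction with Lemma 1 gives

$$\|\Delta_i-\Delta^*\|\le2\Gamma\exp(-i/(2\sqrt\kappa))+\varepsilon_0/2,\qquad\|\Delta_i\|\le4\Gamma.$$

In particular, the final displacement satisfies $\|\Delta-\Delta^*\|\le\varepsilon_0$.

*If the test fails.* By (7), $\|\Delta^*-(\theta^*-y)\|\le h\rho^2/2$. So $\rho\le9$ would imply $\|\Delta\|<10$, and we must have $\rho>9$.

Smoothness and $\langle\nabla f_k(y),w\rangle\ge\frac34\|w\|^2$ give

$$f_k(y^+)\le f_k(y)-\frac{\|w\|^2}{4\kappa}\le f_k(y)-\frac1\kappa.$$

The probes lowered $f_k$ by at most $\Gamma\omega\le1/(2\kappa)$. Thus $y^+$ gains at least $1/(2\kappa)\ge\tau/2$ over the last probe.

The $\beta$-average of the reports lies in their convex hull, so $\|w\|\le\kappa\rho+\tau^2$. This gives $\rho(y^+)\ge(\rho-\tau^2)/2\ge4$. For an upper bound, note that $w$ is within $\tau^2$ of $\nabla F(y)$ for some convex combination $F$ of the losses. The map $\theta\mapsto\theta-\nabla F(\theta)/(2\kappa)$ contracts distances by the factor $1-1/(2\kappa)$, and $\|\nabla F(\theta^*)\|\le1$. Hence

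$$\rho(y^+)\le\Big(1-\frac1{2\kappa}\Big)\rho+\frac{1+\tau^2}{2\kappa}\le\Big(1-\frac1{4\kappa}\Big)\rho.$$

There are therefore at most $1+4\kappa\ln R$ anchors, each using at most $2J+1$ rounds.

*If the test succeeds.* By (7), both $\|\nabla f(x)\|$ and each $\|\tilde g_k(\Delta)-\nabla f_k(x)\|$ are at most $\kappa\varepsilon_0+50h\le6\cdot10^{-4}/\kappa$. Strong convexity gives $\rho(x)\le1/(400\kappa)$. Orthogonality gives $|\langle\nabla f_k(x),u\rangle|\le18\cdot10^{-4}/\kappa\le s/100$. So the pair is valid.

The last probe is at distance at least $4-\omega$ from $\theta^*$, so it has $E_k\ge3$ by (6). Lemma 2 gives $E_k(x+su)\le1$. ∎

### A.4 Proof of Theorem 1

Lemma 4 and repeated use of Lemma 3 show that every round is unanimous.

Epoch $j=0,1,\dots$ has $\kappa s^2=(25\kappa)^{-j}$, and its broadcasts satisfy $f(\theta^t)-f(\theta^*)\le\kappa s^2$. The gain $s^2/(56K)$ from Lemma 3 then yields the second inequality of the theorem.

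An epoch lasts $K+1\le4\sqrt\kappa\ln(25\kappa)$ rounds. Let $T_0$ be the first round of epoch $1$. A round $t\ge T_0$ lies in an epoch $j\ge(t-T_0)/(K+1)$, which gives the first inequality. ∎

*Local training.* Suppose that client $k$ also compares $\theta^{t+1}$ with its local model $\theta^t-\eta_t\nabla f_k(\theta^t)$. By convexity, that model has loss at least $f_k(\theta^t)-\eta_t\Gamma^2$. When the server sends $\theta^t$, it knows a lower bound on the next gain: $\tau/2$ in Stage I and $s^2/(56K)$ in Stage II. Any $\eta_t>0$ with $\eta_t\Gamma^2$ below this bound preserves unanimity.

### A.5 Proof of Theorem 2

Write $\theta=(\theta_1,\theta_\perp)$, let $\mathbf e$ be the first coordinate vector, and take $\theta^0=5\mathbf e$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For a radius $b$ and a shift $a$, define

$$\phi_a(\theta)=-2a\,\theta_1\,\chi(\|\theta\|^2/b^2).$$

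Its second and third derivatives have operator norms at most $C_0|a|/b$ and $C_0|a|/b^2$, for a constant $C_0\ge1$ independent of $d$.

In each part we choose $b$ and $h'\le\min\{h,1/b\}$, and draw $a$ uniformly from $[-A,A]$, where $A=h'b^2/(3C_0)\le b/3$. The Hessian of $3\phi_a$ then has norm at most $1$ and is $h$-Lipschitz. We prove the bound with probability at least $9/10$ over $a$ for every fixed value of the server's randomness. Averaging then yields a single hard value of $a$.

Both parts use the following consequence of (1) and (6).

**Overshoot.** *If a broadcast $y$ has $E_k(y)\le-\gamma<0$, then every model that client $k$ accepts in that round or later is at distance at least $\gamma$ from $\theta^*$.*

**Part (a).** Take $b=1/(240C_0)$, $h'=\min\{h,1/b\}$ and $C=78/b^3$. Define

$$f_{1}(\theta)=\|\theta\|^2+\tfrac12\theta_1,\qquad f_{2}(\theta)=\|\theta\|^2-\tfrac12\theta_1,$$

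$$f_k(\theta)=\theta_1^2+\frac{\kappa-1}2\|\theta_\perp\|^2+\frac N{N-2}\phi_a(\theta)\qquad(k\ge3).$$

A1 holds because $\kappa\ge3$ and $N/(N-2)\le3$. On $\|\theta\|\le b/2$ we have $\phi_a=-2a\theta_1$, so $\theta^*=a\mathbf e$. The client gradients there have norm at most $\max\{2A+\frac12,4A\}\le1$. Thus A2 and A3 hold.

Let

$$Q=\{\theta:\ \|\theta\|\le b,\ \ \|\theta_\perp\|^2\le78/\kappa\}.$$

A broadcast outside $Q$ is of one of two kinds.

- If $\|\theta\|>b$, all losses are independent of $a$ near $\theta$.
- Otherwise $\|\theta_\perp\|^2>78/\kappa$. Since $|3\phi_a|\le1$, every client $k\ge3$ has $f_k(\theta)>25=f_k(\theta^0)$. These clients refuse, and their thresholds do not change. The losses of clients 1 and 2 do not involve $a$.

The run is therefore independent of $a$ up to and including the choice of the first broadcast $y\in Q$. Every earlier unanimous model has $\|\theta\|>b$, and so is at distance at least $A$ from $\theta^*$. If the run never enters $Q$, we are done.

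Otherwise, $|y_1-a|\ge A/10$ with probability at least $9/10$. On this event, using $|y_1+a|\le\frac14$,

$$\min_{k\in\{1,2\}}E_k(y)=y_1^2-a^2+\|y_\perp\|^2-\tfrac12|y_1-a|\le-\frac A{40}+\min\Big\{b^2,\frac{78}\kappa\Big\}.$$

Now $A/80=h'b^3$. If $h\ge1/b$, this equals $b^2$. If $h<1/b$, it equals $hb^3$, which is at least $78/\kappa$ because $\Lambda\ge C$. In either case some client has $E_k(y)\le-A/80$. By the overshoot property, every unanimous model is at distance at least $A/80\ge b^3\min\{1,h\}$ from $\theta^*$.

**Part (b).** Take $b=1/(6d)$ and $h'=\min\{1,h\}$. Let $v_1,\dots,v_{d+1}$ be the unit vertices of a regular simplex centered at the origin, and let $v_k=0$ for $k>d+1$. Define

$$f_k(\theta)=\|\theta\|^2+\phi_a(\theta)+\langle v_k,\theta\rangle.$$

Then $\theta^*=a\mathbf e$, $\nabla f_k(\theta^*)=v_k$ and $I\preceq\nabla^2f_k\preceq3I$, so A1–A3 hold.

The first broadcast $y$ with $\|y\|\le b$, if there is one, is independent of $a$. All earlier broadcasts are at distance at least $A$ from $\theta^*$. The simplex has inradius $1/d$, so some $k$ has $\langle v_k,y-\theta^*\rangle\le-\rho(y)/d$. Since $\rho(y)\le2b=1/(3d)$,

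$$E_k(y)\le-\frac{\rho(y)}d+\frac32\rho(y)^2\le-\frac{\rho(y)}{2d}.$$

With probability at least $9/10$ we have $\rho(y)\ge A/10$. The overshoot property then gives the distance bound $A/(20d)=\min\{1,h\}/(2160\,C_0d^3)$. ∎

### A.6 Proof of Theorem 3

The change of units only replaces $B$ by another known constant.

*Stage II at small scales.* For each withheld iterate $z_i$, starting from the current broadcast $y$, make the two broadcasts $y+\lambda(z_i-y)$ and $y+2\lambda(z_i-y)$. Interpolate $\psi(\alpha)=\nabla f_k(y+\alpha(z_i-y))$ by a quadratic at $\alpha=0,\lambda,2\lambda$, and let $\hat g_k(z_i)$ be its value at $\alpha=1$. Applying the Lagrange remainder to each scalar projection bounds the error by $4B^4\|z_i-y\|^3$.

Both broadcasts move a fraction at least $\lambda$ toward $z_i$, and the coefficient of $su$ remains at least $(1-2\lambda)^K\ge\frac12$. The acceptance argument of Lemma 3 is therefore unchanged. That lemma used the bound on $\Lambda$ only in (8). The two errors there are now $O(s^3)$ and $O(s^4)$, while $r'=s^2/(10^4\kappa)$. Hence its conclusions hold for all $s\le\bar s$, where $\bar s\in(0,\kappa^{-1/2}]$ depends only on $\kappa$, $h$ and $B$.

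*Probing.* Define $v$, $\tau$ and $\Gamma$ as in Appendix A.3, at the anchor $\theta^0$. The proof of (9) did not use $\Lambda$. Let $(p_m)_{m\ge0}$ be a dense sequence in the ball of radius $1/(6\Gamma)$ about the origin, with $p_0=0$. Broadcast

$$\theta^m=\bar\theta-\tau2^{-m}(v+p_m),\qquad\bar\theta=\theta^0+\tau v.$$

These points lie within $2\tau\le\omega$ of $\theta^0$. The step from $\theta^m$ to $\theta^{m+1}$ is $\tau2^{-m-1}(v+2p_m-p_{m+1})$, so all clients accept it by (9).

We claim that a real-analytic function on $\mathbb R^d$ that vanishes at every $\theta^m$ is zero. If not, let $P$ be the nonzero homogeneous term of lowest degree in its Taylor series at $\bar\theta$. Vanishing at the $\theta^m$ forces $P(v+p_m)\to0$. By density, $P$ vanishes on a ball, a contradiction.

*Stopping.* Let $\mathcal C$ be the set of tuples of losses that satisfy the hypotheses, normalized by $f_k(\theta^0)=0$. Give it the topology of locally uniform convergence of all derivatives. Strong convexity makes the minimizer a continuous function of the tuple, so the hypotheses are closed conditions. By Arzelà–Ascoli, $\mathcal C$ is compact.

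Let $\mathcal C_m\subseteq\mathcal C$ consist of the tuples consistent with the reports through round $m$. These sets are compact and nested, and their members are real-analytic. By the claim, their intersection contains only the true tuple.

The vectors $\nabla f_k(\theta^*)$ span at most $N-1$ dimensions, so some unit vector $u^*$ is orthogonal to all of them. The pair $(\theta^*,u^*)$ is valid at scale $\bar s$ for every tuple in a neighborhood of the true one. By compactness, that neighborhood contains some $\mathcal C_m$.

The server stops probing at the first $m$ for which one pair $(x,u)$ is valid at scale $\bar s$ for all of $\mathcal C_m$. This rule uses only the reports, and we have shown that it stops. The last probe has $E_k\ge3$, while $E_k(x+\bar su)\le1$, so all clients accept $x+\bar su$. Epochs now last $2K+1$ rounds, and the calculation in Appendix A.4 gives the stated rate. ∎

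### A.7 Proof of Theorem 4

In our units, $\sigma$ and $\varepsilon$ stand for $\sigma/\zeta$ and $\mu\varepsilon/\zeta^2$.

**Part (a).** Let $\nu_t$ and $\bar\nu_t$ be the tolerances for individual and averaged reports in round $t$. Both equal $\tau^2$ in Stage I. In Stage II they are $s'/(1600K)$ and $r'/(48K)$. Request batch means of size

$$n_t=\Big\lceil\frac{4(t+1)^2\sigma^2}\delta\max\Big\{\frac N{\nu_t^2},\frac1{N\bar\nu_t^2}\Big\}\Big\rceil.$$

By Chebyshev's inequality and a union bound, the conditional probability that a tolerance fails in round $t$ is at most $\delta/(2(t+1)^2)$. These probabilities sum to less than $\delta$. If no tolerance fails, Lemmas 3 and 4 show that the run is successful.

Consider the first epoch with $\kappa s^2\le\varepsilon$. Its first broadcast and all later ones are $\varepsilon$-optimal. For small $\varepsilon$, this epoch begins within $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. The earlier epochs have geometrically decreasing scales with $s^2>\varepsilon/\kappa$. Their total batch size is at most

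$$\mathrm{poly}(\kappa)\,\frac{\sigma^2}\delta\Big(\frac1{N\varepsilon^2}+\frac N\varepsilon\Big)\log^2\frac1\varepsilon+O\Big(\sqrt\kappa\log\frac1\varepsilon\Big).$$

Stage I adds an amount independent of $\varepsilon$. For small $\varepsilon$ the term in $1/(N\varepsilon^2)$ dominates, which proves the sample bound.

In this epoch or any later one, Lemma 2 gives $E_k(x)\le s^2/100$, while the current broadcast has $E_k\ge s^2/12$. So all clients would accept $x$. Its error is at most $\frac\kappa2(s^2/400)^2\le\varepsilon^2$.

**Part (b).** Take $\theta^0=5\mathbf e$ and, for $a\in\{0,3\varepsilon\}$,

$$f_k(\theta)=\tfrac12\|\theta-a\mathbf e\|^2+b_k\theta_1,\qquad(b_1,\dots,b_N)=(1,-1,0,\dots,0).$$

Both instances satisfy A1–A3 with $\theta^*=a\mathbf e$. A sample gradient is $\theta+(b_k-X)\mathbf e$, with a fresh $X\sim\mathcal N(a,\sigma^2)$.

In a successful run, each $f_k(\theta^t)$ decreases to $f_k(\theta^*)$. Thus $E_1(\theta^t)\ge0$ and $E_2(\theta^t)\ge0$ in every round, which means that

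$$|\theta_1^t-a|\le\tfrac12\|\theta^t-\theta^*\|^2=f(\theta^t)-f(\theta^*).$$

Simulate the server with the same random inputs, but let every client accept in every round. The simulation agrees with the real run whenever the real run is successful. Its model $\theta[n]$ depends only on the server's randomness and on $Nn$ independent $\mathcal N(a,\sigma^2)$ variables. With probability at least $3/4$, the first coordinate of this model is within $\varepsilon$ of $a$.

The two intervals $[a-\varepsilon,a+\varepsilon]$ are disjoint, so the two sample distributions have total variation distance at least $\frac12$. By Pinsker's inequality, their Kullback–Leibler divergence $9Nn\varepsilon^2/(2\sigma^2)$ is at least $\frac12$. Hence $n\ge\sigma^2/(9N\varepsilon^2)$, and restoring units completes the proof. ∎
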